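# The Exact Cost of Non-Uniform Training in Resource-Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In resource-adaptive federated learning, a model is split into $K$ neuron regions, and client resources decide which regions are trained in each round. We determine the cost of this non-uniform training when every region is trained at least once in any $\tau$ consecutive rounds. On convex $L$-smooth losses with initial suboptimality $\Delta$, *RA-Fed* with exact gradients and step size $\gamma\le 1/L$ needs, in the worst case,

$$\Theta_K\Big(\frac{L\Delta}{\epsilon^2}\,\tau\Big[\frac1{\gamma L}+(\gamma L\tau)^{\alpha_K}\Big]\Big)$$

rounds to reach a full gradient of norm $\epsilon$. An explicit recurrence gives $\alpha_K=0,0,\frac13,\frac37,\frac7{13},\frac{65}{107},\dots$ for $K=2,3,4,\dots$. The same formula is the complexity of essentially cyclic block gradient descent. The classical quadratic dependence on $\tau$ is therefore loose for every fixed number of blocks, while linear dependence fails from four blocks on, for every constant step size up to $1/L$. One bit of server memory per region restores linear dependence.

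## KEYWORDS

Federated learning, Non-uniform training, Block coordinate descent, Lower bounds

## 1 INTRODUCTION

Devices in cross-device federated learning [2] often cannot train a whole model, so they train submodels [3, 4]. Wang et al. [1] let the assignment of neurons be arbitrary, so that a region may receive no update for many rounds. They call this *non-uniform training*. Their guarantee for *RA-Fed* controls only the gradients of the regions being trained. To control the full gradient, they introduce *RAM-Fed*, which stores past updates. This leaves open how much non-uniform training slows RA-Fed down, and whether memory brings a real gain.

Three difficulties stand in the way. (1) **Hidden gradients.** Training one region changes the gradients of the others. The full gradient can stay large even though each region has a small gradient whenever it is trained. (2) **Few regions and long gaps.** The experiments in [1] use four regions and gaps of up to 200 rounds. The standard analysis adds up the effects of all rounds in a gap and ignores that they reuse the same few regions. (3) **Global convexity.** A hard instance must keep its gradient hidden for many rounds, and all of its iterates must be consistent with a single convex function.

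We solve the problem for smooth convex losses, up to constants depending on $K$. The main contributions are as follows:

- We prove a full-gradient guarantee for RA-Fed with exponent $\alpha_K<1$ in place of the classical exponent $1$. It holds pathwise and allows arbitrary errors in the updates.
- We prove a matching lower bound for exact updates, for every $K\ge2$, every gap and every step size $\gamma\le1/L$.
- We separate RA-Fed from RAM-Fed by a power of $\tau$ exactly when $K\ge4$, and show that $K$ bits of memory remove this factor.

For four regions, the number of rounds grows as $\tau^{4/3}$ at step size $1/L$, as $\tau^{5/4}$ at the best step size, and at most linearly with memory.

## 2 RELATED WORK

Analyses of submodel training [4, 5] assume that neurons are assigned at random or are covered in every round. Shulgin and Richtárik [6] study the bias caused by masking, which is a separate effect from ours. Stored updates handle absent clients in [7, 8] and absent regions in [1]. In optimization, our schedules are called essentially cyclic [9]. The closest result is due to Hong et al. [10]: their inequality (3.32) guarantees a decrease per period proportional to $1/\tau$, which amounts to a number of rounds quadratic in $\tau$. The bounds in [11, 12] concern the cyclic order, where the gap equals the number of blocks. For products of projections, Amemiya and Ando [13] argue by induction on the number of operators, and Sakai [14] compares iterates with a window of little movement. Our upper bound uses both ideas. Nearly lossless movement of a vector by finitely many projections underlies the divergence examples in [15]. We turn our hard trajectory into a function by the interpolation method of Taylor, Hendrickx and Glineur [16]. None of these works determines the exponent of the gap.

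## 3 PRELIMINARIES

The clients minimize $F=\frac1N\sum_nF_n$ over $\theta=(\theta^1,\dots,\theta^K)$, where $K\ge2$ and each region has arbitrary finite dimension. We write $v^U$ for the restriction of a vector to a set $U$ of regions. The set trained in round $q=0,1,\dots$ is $S_q$. The letters $C,c$ denote positive constants that depend only on $K$.

**Assumption 1.** *Convexity and smoothness: $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F(\theta_0)-\inf F\le\Delta$.*

**Assumption 2.** *Gap at most $\tau$: every region is trained in any $\tau$ consecutive rounds.*

**Definition 1.** Exponents. *Let $a_0=a_1=0$, and for $k\ge2$ let*

$$\rho_k=\frac{2}{3+a_{k-2}-2a_{k-1}},\qquad a_k=\rho_k\,\frac{1+a_{k-2}}2 .\tag{1}$$

*Put $\alpha_K=a_{K-2}$ and $\Xi=\frac1{\gamma L}+(\gamma L\tau)^{\alpha_K}$.*

A direct calculation gives

$$1-a_k=\rho_k(1-a_{k-1}).\tag{2}$$

By induction, $0<\rho_k<1$ and $a_{k-1}<a_k<1$ for $k\ge2$. Indeed, $\rho_2=2/3$, and for $k\ge3$ we have $2a_{k-1}=\rho_{k-1}(1+a_{k-3})<1+a_{k-2}$.

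## 4 ALGORITHM DESIGN

### 4.1 RA-Fed Algorithm

In RA-Fed [1], clients take $T$ local steps, and the server averages the updates of each trained region. Let $\gamma$ be $T$ times the local step size. A round then has the form

$$\theta^i_{q+1}=\begin{cases}\theta_q^i-\gamma\big(\nabla^iF(\theta_q)+\xi_q^i\big),&i\in S_q,\\ \theta_q^i,&i\notin S_q.\end{cases}\tag{3}$$

The error $\xi_q$, supported on $S_q$, collects the effects of sampling, local drift, data heterogeneity and masking. A run is *exact* if all errors vanish. This happens, for example, with identical clients, one full-batch local step, and untrained regions frozen rather than zeroed. Exact runs isolate the effect of non-uniform training.

### 4.2 Algorithms with Memory

We compare with two variants, both with exact gradients.

- **RAM-Fed** [1], with a common mask for all clients. Every region moves in every round along its most recently computed gradient. The memory starts at $\nabla F(\theta_0)$.
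- **Gated RA-Fed.** The server keeps one flag per region. It accepts an update only if the region's flag is clear, and then sets the flag. When all flags are set, it clears them.

## 5 CONVERGENCE ANALYSIS

### 5.1 Upper bound for RA-Fed

Write $g_q=\nabla F(\theta_q)$ and $u_q=\theta_{q+1}-\theta_q$. The *energy* of an interval $I$ of rounds is

$$E(I)=\sum_{q\in I}e_q,\qquad e_q=\gamma\|g_q^{S_q}\|^2+\|u_q\|^2/\gamma .$$

Let $\omega(I)$ be the diameter of $\{g_q,g_{q+1}:q\in I\}$. A region is *heavy* in $I$ if it is trained in at least $1/\gamma$ rounds of $I$.

**Lemma 1.** *Gradient oscillation: Let Assumption 1 hold with $L=1$, let $\gamma\le1$, and let each $u_q$ be supported on $S_q$. If at most $k\le K$ regions are heavy in $I$, then*

$$\omega(I)^2\le C(1+\gamma|I|)^{a_k}E(I).$$

Lemma 1 limits how far $k$ regions can move the gradient. Passing a hidden gradient from one region to another requires both to be idle, which leaves $K-2$ regions to do the work.

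**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\gamma\le1/L$. For all $Q\ge\tau$, every run of (3) satisfies*

$$\min_{q<Q}\|\nabla F(\theta_q)\|^2\le \frac{C\,L\,\tau\,\Xi}{Q}\Big(\Delta+\gamma\sum_{q<Q}\|\xi_q\|^2\Big).$$

### 5.2 Matching lower bound

**Lemma 2.** *Persistently hidden gradient: Let $K\ge4$. There are $L_0,W_0\ge1$, depending only on $K$, with the following property. Let $\nu,Q\ge1$ be integers, let $W\ge W_0$ be a power of two, and put $H=W^{(1+\alpha_K)/2}$. For some convex $L_0$-smooth $F$ and some schedule with gap at most $C\nu W$, exact RA-Fed with step size $1/\nu$ satisfies*

$$\min_{q\le Q}\|\nabla F(\theta_q)\|\ge H/2,\qquad F(\theta_0)-\inf F\le C(Q/\nu+H^2).$$

Let $Q^*$ be the least $Q$ such that every exact run under Assumptions 1 and 2 has $\min_{q<Q}\|\nabla F(\theta_q)\|\le\epsilon$.

**Theorem 2.** *For every $K\ge2$ there are $c,C>0$ such that, for all $\tau\ge1$, $0<\gamma\le1/L$ and $L\Delta/\epsilon^2\ge C$,*

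$$c\,\frac{L\Delta}{\epsilon^2}\,\tau\,\Xi\;\le\;Q^*\;\le\;C\,\frac{L\Delta}{\epsilon^2}\,\tau\,\Xi .$$

Balancing the two terms of $\Xi$ gives the following corollary.

**Corollary 1.** *Among step sizes in $(0,1/L]$, the choice $\gamma=\tau^{-\alpha_K/(1+\alpha_K)}/L$ is optimal up to constants, and gives*

$$Q^*=\Theta_K\Big(\frac{L\Delta}{\epsilon^2}\,\tau^{1+\alpha_K/(1+\alpha_K)}\Big).$$

**Table 1: Exact exponent of $\tau$ in the number of rounds**

| Regions $K$ | 2, 3 | 4 | 5 | 6 | 7 | $K\to\infty$ |
|---|---|---|---|---|---|---|
| Step size $1/L$ | 1 | 4/3 | 10/7 | 20/13 | 172/107 | 2 |
| Best step size | 1 | 5/4 | 13/10 | 27/20 | 237/172 | 3/2 |

**Remark 1:** Impact of the number of regions. The numbers $p_k=1/(1-a_k)$ satisfy $p_k-p_{k-1}=1-p_{k-1}/(2p_{k-2})$. By induction these increments lie in $[1/4,1/2]$, so they tend to $1/2$. Hence $\alpha_K=1-(2+o(1))/K$.

**Remark 2:** Scope of the lower bound. The hard loss is not quadratic, and its dimension grows with $Q$. We do not claim that the error term in Theorem 1 is optimal.

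### 5.3 Impact of memory and convexity

**Proposition 1.** *Let Assumptions 1 and 2 hold without convexity, and let $L\Delta/\epsilon^2\ge C$.*

*(a) RAM-Fed with $\gamma=1/(2L\tau)$ and gated RA-Fed with $\gamma=1/L$ reach gradient norm $\epsilon$ within $C\tau L\Delta/\epsilon^2$ rounds.*

*(b) For $K\ge3$, the worst case of exact RA-Fed is given by Theorem 2 with $\alpha_K$ replaced by $1$.*

Thus convexity is what lowers the exponent. The superlinear cost comes from repeated updates, since discarding them removes it. All proofs are in the Supplement.

## 6 CONCLUSION

We determined the worst-case cost of non-uniform training on smooth convex losses for every number of regions, gap and step size up to $1/L$. With at most three regions, the cost is linear in the gap. With more, it is an explicit power strictly between one and two, and a small amount of server memory makes it linear again.

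## A SUPPLEMENT

### A.1 Part One: Lemma 1 and Theorem 1

Replacing $(F,\gamma)$ by $(F/L,\gamma L)$, assume $L=1$. The oscillation $\omega$ is subadditive over consecutive intervals, and a single round has $\omega\le\|u_q\|\le\sqrt{e_q}$. Write $E=E(I)$, and assume $E>0$, since otherwise nothing moves.

**One round controls the interval.** Let $U$ be the set of heavy regions in $I$. We claim that, for every $r\in I$,

$$\omega(I)^2\le C\Big(E+\|g_r^U\|\sum_{q\in I}\|u_q^U\|\Big).\tag{4}$$

For each iterate $\theta_t$ of the interval, convexity and smoothness give

$$\tfrac12\|g_t-g_r\|^2\le F(\theta_t)-F(\theta_r)-\langle g_r,\theta_t-\theta_r\rangle\le\sum_{q\in I}\big(|F(\theta_{q+1})-F(\theta_q)|+|\langle g_r,u_q\rangle|\big).$$

Here $|F(\theta_{q+1})-F(\theta_q)|\le e_q$. For the complement $\bar U$ of $U$, replacing $g_r$ by $g_q$ gives

$$|\langle g_r^{\bar U},u_q^{\bar U}\rangle|\le e_q/2+\omega(I)\|u_q^{\bar U}\|.$$

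At most $K/\gamma$ rounds train a region in $\bar U$, so $\sum_q\|u_q^{\bar U}\|\le\sqrt{KE}$. Maximizing over $t$ and absorbing $\omega(I)\sqrt{KE}$ by Young's inequality proves (4).

**Finding a good round.** Let $U$ be any set of at least two regions, and let $\zeta\ge E$. Call round $q$ *quiet for $i$* if $\|g_q^i\|^2\le\zeta$. Suppose that each $i\in U$ has a quiet round in $I$. This always holds for heavy regions. Then there are $r\in I$ and a possibly empty interval $I'\subseteq I$, in which two regions of $U$ are not heavy, such that

$$\|g_r^U\|^2\le C\big(\zeta+\omega(I')^2\big).\tag{5}$$

To see this, take a minimal interval $[r,r']$ containing a quiet round for every region of $U$. If $r=r'$, take $I'$ empty. Otherwise, by minimality, one region is quiet only at $r$ and another only at $r'$. In $I'=(r,r')$, each round that trains either of them costs more than $\gamma E$, so neither is heavy there. Comparing $g_r$ with the quiet rounds gives (5).

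**Induction on $k$.** For $k=0$, Lemma 1 follows from (4). For $k=1$, suppose the heavy region $i$ is trained $n$ times. One of these rounds has $\|g_r^i\|^2\le E/(\gamma n)$, and $\sum_q\|u_q^i\|\le\sqrt{\gamma nE}$. So (4) again suffices.

Let $k\ge2$. We may assume exactly $k$ regions are heavy. Put $X=\gamma|I|\ge1$, $\ell=X^{\rho_k}$ and $m=X/\ell$. Cut $I$ from left to right, closing a piece $J$ as soon as $\gamma|J|\ge\ell$, or $E(J)>E/m$, or $k$ regions are heavy in $J$.

Suppose some piece has $k$ heavy regions and energy at most $E/m$. Apply (5) to this piece, with $\zeta=E/m$ and the induction hypothesis for $k-2$. This gives $\|g_r^U\|^2\le C\ell^{a_{k-2}}E/m$. Since $\sum_{q\in I}\|u_q\|\le\sqrt{XE}$, equations (4) and (1) yield

$$\omega(I)^2\le C\ell^{(1+a_{k-2})/2}E=CX^{a_k}E.$$

Otherwise there are at most $2m+1$ pieces. Each piece, without its last round, has at most $k-1$ heavy regions. Induction, Cauchy–Schwarz and (2) yield

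$$\omega(I)^2\le Cm\,\ell^{a_{k-1}}E=CX^{a_k}E.$$

This proves Lemma 1. ∎

**Proof of Theorem 1.** In a window $I$ of $\tau$ rounds, every region has a quiet round for $\zeta=E(I)/\gamma$. By (5) and Lemma 1 with $k=K-2$, some $r\in I$ has $\|g_r\|^2\le C\,\Xi\,E(I)$. Smoothness gives

$$F(\theta_{q+1})\le F(\theta_q)-\tfrac\gamma2\|g_q^{S_q}\|^2+\tfrac\gamma2\|\xi_q\|^2 .$$

Since $e_q\le3\gamma\|g_q^{S_q}\|^2+2\gamma\|\xi_q\|^2$, it follows that

$$\sum_{q<Q}e_q\le6\Delta+5\gamma\sum_{q<Q}\|\xi_q\|^2.\tag{6}$$

Take the window of least energy among $\lfloor Q/\tau\rfloor$ disjoint windows. ∎

### A.2 Part Two: Lemma 2

We prescribe the gradients first and construct $F$ afterwards. Throughout, $W$ is large in terms of $K$ only.

#### Step 1: Reduction to an inequality between rounds

Index rounds by times $t\in\nu^{-1}\mathbb Z$. Round $t$ trains one region $i(t)$. Given finitely supported vectors $g(t)$, define

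$$u(t)=-g^{i(t)}(t)/\nu,\qquad \bar g(t)=\tfrac12\big(g(t)+g(t+1/\nu)\big),$$

$$\theta(t+1/\nu)=\theta(t)+u(t),\qquad f(t+1/\nu)=f(t)+\langle\bar g(t),u(t)\rangle,$$

with $\theta(0)=0$ and $f(0)=0$. Put

$$B(s,t)=f(s)-f(t)-\langle g(t),\theta(s)-\theta(t)\rangle=\pm\sum_r\langle\bar g(r)-g(t),u(r)\rangle .$$

The sum is over $\min(s,t)\le r<\max(s,t)$, and the sign is that of $s-t$. Both $f$ and $B$ are additive over coordinates. We will arrange that

$$H/2\le\|g(t)\|\le CH,\qquad |f(s)-f(t)|\le C(|s-t|+W),\tag{7}$$

$$B(s,t)\ge\|g(s)-g(t)\|^2/(2L_0)\quad\text{for all }s,t.\tag{8}$$

These properties imply Lemma 2, as in [16]. Keep the rounds $0\le t\le Q/\nu$ and the finitely many coordinates they use. Let

$$A_t(\theta)=f(t)+\langle g(t),\theta-\theta(t)\rangle+\|g(t)\|^2/(2L_0).$$

Add an index $*$ with $g(*)=0$ and $A_*=\min_t\big(f(t)-\|g(t)\|^2/(2L_0)\big)$. Maximizing over probability vectors $\lambda$, define

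$$F(\theta)=\max_\lambda\Big\{\sum_t\lambda_tA_t(\theta)-\frac1{2L_0}\Big\|\sum_t\lambda_tg(t)\Big\|^2\Big\}.$$

This is the conjugate of a $1/L_0$-strongly convex function, so it is convex and $L_0$-smooth. At $\theta(s)$, inequality (8) and the choice of $A_*$ are the optimality conditions for $\lambda_s=1$. Thus $F(\theta(s))=f(s)$ and $\nabla F(\theta(s))=g(s)$, so the sequence is an exact run. Finally, $F\ge A_*$, and (7) gives both bounds of the lemma.

#### Step 2: The schedule

A *visit* of duration $b$ trains one region for $\nu b$ rounds. Let $1\le k<K$, let $(i_k,\dots,i_1)$ be distinct regions, and let $b,b'$ be powers of two with ratio in $[1/2,2]$. We define a sequence of visits $\Phi_k(b,b')$, called a *$k$-phase*. Its *top* is $i_k$ and its *size* is $w=\min(b,b')$.

A 1-phase is a visit to $i_1$ of duration $w$. For $k\ge2$, let $\ell$ be the power of two in $[w^{\rho_k},2w^{\rho_k})$, and form

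$$(b_0,\dots,b_M)=(b,\ b,\ b/2,\ \dots,\ \ell,\ \dots,\ \ell,\ \dots,\ b'/2,\ b',\ b').$$

The sequence halves down to $\ell$, stays there for $w/\ell$ or $w/\ell+1$ steps, and doubles up to $b'$. Choose the number of steps so that $M$ is odd.

The *children* of the phase are $\Phi_{k-1}(b_{j-1},b_j)$ for $1\le j\le M$. They use the list $(i_{k-1},i_{k-2},\dots,i_1)$ for odd $j$, and $(i_k,i_{k-2},\dots,i_1)$ for even $j$. Children of the form $\Phi_{k-1}(\ell,\ell)$ are *core* children.

For $k=2$, concatenate the children. For $k\ge3$, child $j$ ends with, and child $j+1$ begins with, the same phase $\Phi_{k-2}(b_j,b_j)$. Identify these two copies, and call the result their *overlap*.

The full schedule is a $K$-phase on $(K,\dots,1)$ whose children are $\Phi_{K-1}(W,W)$, $j\in\mathbb Z$, joined by the same rule. All sizes lie between $W^{\rho_2\cdots\rho_{K-1}}$ and $W$. Thus all sizes are large, and $\ell\le w/2$ throughout. By (1) and (2),

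$$w^{a_k}\le\ell^{(1+a_{k-2})/2},\qquad \ell^{a_{k-1}-1}\le w^{a_k-1}\le2\ell^{a_{k-1}-1}.\tag{9}$$

We use four properties of the schedule.

**(P1)** A finite phase visits exactly the regions on its list and lasts at most $Cw$. Its descendants have size at most $2w$. Its children have size at least $\ell$ and total size at most $Cw$. These facts follow by induction from the definition. The schedule therefore has a period $\Pi\le CW$ and gap at most $C\nu W$.

**(P2)** For $2\le k<K$, the first and last children omit the top. The visit just after the first child is to the top and lasts $b/2$. Symmetrically, the visit just before the last child is to the top and lasts $b'/2$. This is immediate for $k=2$. For larger $k$, apply the statement to children $2$ and $M-1$.

**(P3)** For each $k<K$, the $k$-phases form a chain whose neighbors are consecutive children of one $(k+1)$-phase. Neighbors have sizes within a factor two, and neither visits the other's top. For $k\ge2$, they share exactly an end child. Non-neighbors are disjoint. This follows by downward induction, using (P2) to separate the two end children of a phase.

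**(P4)** A stretch of consecutive visits involving exactly $k$ regions lies in a $k$-phase. Indeed, suppose it lies in an $m$-phase but in none of its children. Then it contains an overlap (empty if $m=2$) and both adjacent visits. By (P2), it involves all $m$ regions. Descending from $m=K$ proves the claim.

#### Step 3: The gradients

We define continuous functions of real time and sample them at the rounds.

**Clocks.** Each finite phase $I$ has a nondecreasing function $\phi_I$, equal to $0$ before $I$ and to $1$ after it. For a visit it is linear. Otherwise it is the average of the clocks of the core children, so it is constant on both end children.

For a $k$-phase $I$ of size $w_I$, put $D_I=w_I^{(1+a_k)/2}$. Define the measure $\mu_k=\sum_I D_I\,d\phi_I$, summing over all $k$-phases. By (9), a core child $J$ satisfies $D_I\ell/w_I\le CD_J$. Hence

$$\mu_k\le C\mu_{k-1},\qquad \mu_1\text{ has density }b^{-1/2}\text{ on a visit of duration }b.\tag{10}$$

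**Weights.** Let $I$ be a $k$-phase with $2\le k\le K$. Each child omits one of $i_k,i_{k-1}$. During that child, let $\eta_I^i$ be $1$ for the omitted region and $0$ for the other. On an overlap $O$, exchange these values continuously using $\phi_O$ and $1-\phi_O$. For $k=2$, exchange them linearly during the first time unit of the later visit.

For $k<K$, let $I^-$ and $I^+$ be the neighbors of $I$. Extend $\eta_I^{i_k}$ by $\phi_{I^-}$ before $I$ and by $1-\phi_{I^+}$ after $I$. Extend the other weight by zero.

The two weights sum to $1$ on $I$. By (P3), $\eta_I^i$ vanishes on every visit to $i$, except during its first time unit when $k=2$.

**Planes.** Fix $\beta\in(0,1]$, to be chosen later. For every $k$-phase $I$ with $2\le k<K$, and each $i\in\{i_k,i_{k-1}\}$, give region $i$ two fresh coordinates.

In each child $J$ with top $i$, call the first and last visits to $i$ *drifts*. They coincide when $k=2$. A counter $x$ starts at $0$ and increases by $w_J/w_I$ at the midpoint of each drift. By (P1), $x\le C$.

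The gradient in this plane is the sum of a *held gradient* $h$ and a *push* $p$. The held gradient is

$$h=\beta w_I^{a_k}\,\eta_I^i\,(2x,-1).$$

The push is zero outside drifts. During a drift from $x$ to $x'$, it is

$$p=-\beta w_I\,(x'-x,\ x'^2-x^2)\,\chi,$$

where $\chi$ is the symmetric tent function of integral one on the middle half of the visit. Its breakpoints are integers, so $\sum_r\chi(r)/\nu=1$. The displacement $z$ caused by pushes therefore follows the polygon with vertices $\beta w_I(x,x^2)$.

**Motors.** Each visit $v$, with start $t_v$ and duration $b_v$, gets one fresh coordinate in its region, called its *motor*. Its gradient during the visit is

$$y_v(t_v+r)=\sqrt{b_v}\,2^{-r}+2-r/b_v,\qquad0\le r\le b_v.$$

It rises linearly from $0$ to $\sqrt{b_v}+2$ on $[t_{v-1},t_{v-1}+1]$ and stays there until $t_v$. It falls linearly to $0$ on $[t_{v+1},t_{v+1}+1]$ and is zero elsewhere. The motor moves only during visit $v$. We call it *charged* from time $t_{v-1}+1$ on, after which $y_v$ is nonincreasing.

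**Balance coordinates.** At any time, at most $C$ planes and motors have nonzero gradient. By (P2), pushes have norm at most $C\beta$. By (9), the held gradients of a 2-phase containing a visit of duration $b$ never exceed $C\beta\sqrt b$. Hence, at time $r$ into that visit, the trained part of the gradient has norm at most $C(\sqrt b\,2^{-r}+1)$.

Let $f^0$ and $B^0$ be the contributions of planes and motors to $f$ and $B$. It follows that $f^0$ varies by at most $Cb$ during the visit. The construction is periodic up to renaming coordinates, so for some $G$ with $|G|\le CW$,

$$f^0(s)-f^0(t)=-G(s-t)/\Pi+O(W).\tag{11}$$

Regions $K$ and $K-1$ are trained for the same time $\mathcal T\ge W/2$ per period. Give each one more coordinate, with gradient $\sigma+(H-2\sigma)\eta^i$, where $\eta^i$ is its weight in the $K$-phase. Choose $|\sigma|\le1$ with $\sigma(H-2\sigma)=G/\mathcal T$, which is possible for large $W$.

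Let $\mathcal T^i(t,s)$ be the signed time spent training $i$ from $t$ to $s$. The two coordinates contribute

$$B^{\rm bal}(s,t)=\frac G{\mathcal T}\sum_i\eta^i(t)\,\mathcal T^i(t,s)=G(s-t)/\Pi+O(W).\tag{12}$$

Their gradients sum to $H$. All other gradients have norm at most $CH$, by (9). This proves (7).

#### Step 4: Estimates for a pair of rounds

Fix $s,t$. At time $r$ into a visit of duration $b$, put $\psi=\sqrt b\,2^{-r}+b^{-1/2}$. Let $d_v$ be the sum of $\psi/\nu$ over the rounds of visit $v$ between $s$ and $t$. Put

$$d=\sum_vd_v,\qquad V=\sum_vd_v^2.$$

Let $\Lambda$ be the total duration of the visits from that of $t$ to that of $s$, inclusive. A full visit has $\sqrt b\le d_v\le C\sqrt b$. Thus $V\le C\Lambda$ always. Also $\Lambda\le CV$, unless the two visits are equal or adjacent.

**Variation of the gradient.** By (9), (10) and (P3), the held gradients of the $m$-phases, $3\le m<K$, have variation measure at most $C\mu_{m-2}$. The balance gradients satisfy the same bound with $m=K$. The held gradients of 2-phases change at rate at most $C\beta\psi$, pushes at rate at most $C\beta/b$, and motors at rate at most $C\psi$. Therefore

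$$\|g(s)-g(t)\|\le Cd.\tag{13}$$

**Contribution of the motors.** Suppose motor $v$ is charged at $t$. In round $r$ of its visit, let $\kappa_r$ be the exponential term of $y_v(r)$. Then

$$y_v(r)\ge\kappa_r+1,\qquad y_v(r)-y_v(r+1/\nu)\ge(\kappa_r+1/b_v)/(2\nu).$$

Expand $|\bar y_v(r)-y_v(t)|$ into successive decrements. If $n$ rounds of the visit lie between $s$ and $t$, then in either order of $s,t$ the motor contributes at least

$$\frac1{4\nu^2}\Big[\Big(\sum_r\kappa_r\Big)^2+\frac{n^2}{b_v}\Big]\ge\frac{d_v^2}8 .$$

An uncharged motor that moves between $s$ and $t$ contributes at least $-Cb_v$. If one exists, let $v$ be the first. Then $t_{v-2}+1\le t<t_{v-1}+1$ and $s>t_v$. So motor $v-1$ is charged, and $y_{v-1}(t)\ge\sqrt{b_{v-1}}/2$. The second half of its visit, where $1\le y_{v-1}\le3$, contributes at least $cb_{v-1}^{3/2}$. Writing $b$ for the duration of the visit of $t$, we obtain

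$$B^{\rm mot}\ge V/8\qquad\text{or}\qquad B^{\rm mot}\ge cb^{3/2}-C\Lambda.\tag{14}$$

**Contribution of the planes.** Let $h,p,z$ now collect all planes, and put $P=\langle h(t),z(t)-z(s)\rangle$. Whenever a plane has a nonzero held gradient, its $z$ is at a vertex. The identity

$$\langle(2x,-1),\ (x,x^2)-(x',x'^2)\rangle=(x-x')^2\tag{15}$$

shows that every plane contributes a nonnegative amount to $P$. This amount grows as $z(s)$ moves away along the polygon. We claim

$$B^{\rm plane}\ge P-C\beta^2V.\tag{16}$$

Split the movement in the planes as $u=u^p+u^h$, caused by pushes and by held gradients. The held gradient of a plane vanishes while it is pushed, so the terms $\pm\langle\bar h(r)-h(t),u^p(r)\rangle$ sum to $P$. The remaining terms are

$$\langle\bar p(r)-p(t),u(r)\rangle\quad\text{and}\quad\langle\bar h(r)-h(t),u^h(r)\rangle .$$

The vector $u^h$ lies in the planes of 2-phases containing the current visit. Moreover, $\nu\|u\|\le C\beta\sqrt b\,\psi$ and $\nu\|u^h\|\le C\beta\psi$ on a visit of duration $b$.

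For equal or adjacent visits, the two gradient differences, in the relevant planes, are at most $C\beta d/\sqrt b$ and $C\beta d$. The remaining terms then total at most $C\beta^2d^2\le C\beta^2V$ in absolute value. Otherwise, use the bounds $C\beta$ and $C\beta\sqrt{b_v}$ on each visit $v$. The total is at most $C\beta^2\Lambda\le C\beta^2V$. This proves (16).

No constant so far depends on $\beta$. Fix $\beta$ so that (16) reads $B^{\rm plane}\ge P-V/16$.

**A lower bound on $P$.** Let $I$ be a $k$-phase with $2\le k<K$ and parameter $\ell$. Let $R$ be a stretch of visits in $I$ that starts with the visit of $t$, runs toward $s$, and stops before the visit of $s$. Suppose $R$ involves all $k$ regions, and has at least four visits if $k=2$. Let $\delta$ be the total size of the children of $I$ meeting $R$. Then

$$P\ge c\,\ell^{a_{k-1}-1}\delta^2.\tag{17}$$

To prove this, fix $i$ with $\eta_I^i(t)>0$. The children meeting $R$ are consecutive. For each of them except the first and last, all visits to its top lie between $s$ and $t$, by (P3). Thus every second interior child contains a full drift of region $i$ between $s$ and $t$.

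At least one child meeting $R$ contains such a drift. For $k=2$, this follows from the four visits. For $k\ge3$, time $t$ lies in a child omitting $i$, and the nearest visit to $i$ in $R$ is a drift.

So every child meeting $R$ is within two places of a child with such a drift. Neighboring sizes are comparable, so the counter changes by at least $c\delta/w_I$. Apply (15), sum over the two weights, and use (9). This proves (17).

#### Step 5: Proof of (8)

Let $n_0\ge4$ be a constant, chosen in Case 2 before $W_0$ is chosen.

*Case 1: the visits of $s$ and $t$ are at most $n_0$ places apart.* Here $\Lambda\le2^{n_0+1}b$. For large $W$, either alternative in (14) therefore gives $B^{\rm mot}\ge V/8$.

If $\mathcal T^i(t,s)\ne0$, then $\eta^i$ vanishes somewhere between $s$ and $t$, so $\eta^i(t)\le Cd/H$ by (13). Also $|s-t|\le\sqrt W\,d$. Since $\alpha_K>0$ and $d^2\le(n_0+1)V$, equation (12) gives

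$$|B^{\rm bal}|\le CW^{-\alpha_K/2}d^2\le V/32$$

for large $W$. Hence $B\ge V/32$, and (13) proves (8).

In the remaining cases, let $R$ consist of the visits from that of $t$, inclusive, to that of $s$, exclusive. Let $k\ge2$ be the number of regions in $R$.

*Case 2: $k<K$.* By (P4), $R$ lies in a $k$-phase $I$. We have $\Lambda\le C\delta$ by (P1) and (P3), and $|B^{\rm bal}|\le C\Lambda$. Equations (14), (16) and (17) give

$$B\ge c\,\ell^{a_{k-1}-1}\delta^2-C\delta .$$

If $k=2$, then $\delta/\ell\ge n_0$. If $k\ge3$, then $\ell^{a_{k-1}-1}\delta\ge\ell^{1/3}$. Taking $n_0$ and then $W_0$ large, we obtain

$$B\ge c\,\ell^{a_{k-1}-1}\delta^2.\tag{18}$$

Let $D=\sum_JD_J$, summed over the children of $I$ meeting $R$. We show that $\|g(s)-g(t)\|\le CD$ by considering three contributions.

- Balance gradients, and held gradients of $m$-phases with $m>k$, vary over $R$ by at most $C\mu_{k-1}(R)\le CD$. Here any $(k-1)$-phase meeting $R$ that is not a child of $I$ neighbors a child meeting $R$, and so has comparable size.
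- At any time within a child $J$, all other gradients have norm at most $CD_J$. For held gradients of $k$-phases, use (9), (P3) and $w_J\ge\ell$. For $m$-phases with $m<k$, properties (P1) and (P3) give the bound $Cw_J^{a_m}\le CD_J$. Motors and pushes are at most $C\sqrt{w_J}\le CD_J$.
- Within the visit of $s$, the gradient changes by at most a constant times the square root of its duration, by (13). This is at most $CD$, because that visit is adjacent to $R$.

Finally, $D\le\ell^{(a_{k-1}-1)/2}\delta$ because every child has size at least $\ell$. Together with (18), this proves (8).

*Case 3: $k=K$.* Among the $(K-1)$-phases containing the visit of $t$, let $I$ be the one farthest toward $s$. Then $R\cap I$ contains an end child of $I$, of size $W$, and the adjacent visit to the top of $I$. Applying (17) to $R\cap I$ and using (9) gives $P\ge cW^{1+a_{K-1}}$.

Every plane or motor with nonzero gradient at $t$ moves only within time $CW$ of $t$. Let $s'$ be the round nearest to $s$ in this range. Replacing $s$ by $s'$ leaves $P$ unchanged, so (14), (16) and (11) give

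$$B^0(s,t)=B^0(s',t)+f^0(s)-f^0(s')\ge P-CW+f^0(s)-f^0(t).$$

The linear terms in (11) and (12) cancel. For large $W$, we conclude that

$$B\ge cW^{1+a_{K-1}}-CW\ge cH^2.$$

By (7), $\|g(s)-g(t)\|\le CH$. This proves (8), and with it Lemma 2. ∎

### A.3 Part Three: Theorem 2 and Proposition 1

**Proof of Theorem 2.** The upper bound is Theorem 1.

For the lower bound, first take a Huber loss with slope $2\epsilon$ and curvature $L$ in one coordinate of region 1. Start at suboptimality $\Delta$, and train that region once every $\tau$ rounds. Each update in the linear part lowers the loss by $4\gamma\epsilon^2$. Hence $Q^*\ge c\tau\Delta/(\gamma\epsilon^2)$. This gives the first term of $\Xi$, and proves the theorem when $K\le3$ or $\gamma L\tau$ is bounded by a constant.

Otherwise, put $\nu=\lceil L_0/(\gamma L)\rceil$. Let $W$ be the largest power of two for which the gap bound of Lemma 2 is at most $\tau$. Then $W\ge W_0$, $\nu W\ge c\tau$ and $W\ge c\gamma L\tau$. Rescale the loss of Lemma 2 to

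$$\tilde F(\theta)=\frac{\lambda^2}{\gamma\nu}F(\theta/\lambda),\qquad\lambda=\frac{4\epsilon\gamma\nu}{H}.$$

This loss is $L$-smooth. With step size $\gamma$, its iterates are $\lambda\theta_q$ and their gradient norms are at least $2\epsilon$. Its initial suboptimality is at most

$$C\frac{\epsilon^2}{L}\Big(\frac{Q}{\nu H^2}+1\Big).$$

This is at most $\Delta$ for $Q=\lfloor c\nu H^2L\Delta/\epsilon^2\rfloor$. Since $\nu H^2\ge c\tau(\gamma L\tau)^{\alpha_K}$, we obtain the second term of $\Xi$. ∎

**Proof of Proposition 1.** Normalize $L=1$. Without convexity, Cauchy–Schwarz still gives $\omega(I)^2\le\gamma|I|E(I)$. If every region is trained in $I$, then every $r\in I$ satisfies

$$\|g_r\|^2\le2K\big(1/\gamma+\gamma|I|\big)E(I).\tag{19}$$

(a) In gated RA-Fed, the flags are cleared at least once every $\tau$ rounds. Between two clearings, at most $K$ rounds accept an update, and these rounds train every region. Delete the other rounds and apply (19) and (6).

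For RAM-Fed we use the standard delayed-gradient argument [17]. Let $v_q$ be the update direction. Telescoping in each region gives

$$\|v_q-g_q\|^2\le\tau\sum_{\max(0,q-\tau)\le r<q}\|g_{r+1}-g_r\|^2.$$

With $\gamma=1/(2\tau)$, this implies $\sum_{q<Q}\|v_q-g_q\|^2\le\frac14\sum_{q<Q}\|v_q\|^2$. Summing

$$F(\theta_{q+1})\le F(\theta_q)-\tfrac\gamma2\|g_q\|^2-\tfrac\gamma4\|v_q\|^2+\tfrac\gamma2\|v_q-g_q\|^2$$

gives $\sum_{q<Q}\|g_q\|^2\le4\tau\Delta$.

(b) The upper bound follows from (19) and (6). The Huber example gives the first term of the lower bound, so assume that $\gamma\tau$ is large. Put $n=\lfloor\tau/2\rfloor-1$ and $v=\pi/(2\gamma n)\le1$. With three scalar regions, let

$$F(\theta)=h(\theta^1)+\tfrac18\big(\sin\theta^1\sin\theta^2+\cos\theta^1\sin\theta^3\big).$$

Here $h$ has slope $-v$ up to $\gamma vQ$ and then flattens with curvature $1/2$, so $F$ is 1-smooth. Any further regions do not affect $F$ and are always trained.

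Start at $0$ and repeat the following schedule: region 2 once, region 1 for $n$ rounds, region 3 once, and region 1 for $n$ rounds. Regions 2 and 3 have zero gradient whenever they are trained, so they stay at $0$. The full gradient has norm at least $1/8$ for $Q$ rounds, while

$$F(0)-\inf F\le\gamma v^2Q+2\le\frac{CQ}{\gamma\tau^2}+2 .$$

Rescaling as above gives a lower bound of $c\gamma\tau^2\Delta/\epsilon^2$ rounds. ∎
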